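\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\parity}{\mathrm{par}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Secret Sharing with Linearly Regular Polyhedra and the Dimension-Free Sample Complexity of Convex Optimization with Random Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Random projection algorithms minimize a convex function over an intersection of convex sets that are observed one at a time. Under linear regularity with constant $c$, they reach accuracy $\varepsilon$ after $O(c/\varepsilon^2)$ observations in any dimension, although they extract only one projection from each set. We prove that complete knowledge of the observed sets and unlimited computation cannot improve this dimension-free bound. For every $N$, we construct systems of polyhedra with regularity constant $22$ over which the maximum of the first coordinate is either $0$ or $1/\sqrt{8N}$, while any $N$ of the polyhedra, even chosen adaptively, carry no information about which value is correct. Consequently, for $c\geq22$, the dimension-free minimax error after $T$ observations has order $\min\{1,\sqrt{c/T}\}$, after normalization, for finding a solution, for estimating only the optimal value, and for projecting a given point onto the intersection. For Lipschitz objectives on a fixed network, distributed random projected proximal and subgradient algorithms with a tuned step size and averaging attain this order. The lower bound uses a dimension that is triply exponential in $N^2$ and a feasible set with empty interior. If the feasible set contains a ball of fixed radius, the optimal value can be estimated at a dimension-free geometric rate.

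\medskip
\noindent{\bf Keywords:} distributed convex optimization, linear regularity, minimax lower bound, random projection algorithm, sample complexity, secret sharing\\
{\bf Mathematics Subject Classification:} 90C15, 90C25, 90C60

\section{Introduction}\label{sec:1}

A user in a network may have to optimize over a constraint set that it has never seen in full. Its constraints may arrive as a stream of data, or they may be too numerous to read. Lee and Nedi\'c \cite{lee} proposed a distributed algorithm for these situations, and Iiduka \cite{iiduka} gave proximal and subgradient versions for nonsmooth objectives. In each iteration, a user averages its neighbors' estimates, takes a step on its own objective, and projects onto one randomly observed set $X^\Omega$. The analyses rest on the \emph{linear regularity} condition
\begin{equation}\label{LR}
\dd(x,X)^2\leq c\,\E\big[\dd(x,X^\Omega)^2\big]\qquad(x\in\R^d),
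\end{equation}
where $X$ is the feasible set \cite[Assumption 2.4]{iiduka}.

This paper asks how many constraints must be observed to solve such a problem. A feasible point is cheap: successive random projections reduce the expected squared distance to $X$ by the factor $1-1/c$ per observation \cite{nedic2010}. For optimization, the known dimension-free rates have order $1/\sqrt T$, and order $1/T$ in squared distance for strongly convex objectives; see \cite{nedic2011,wb,wclg,pn} and the recent work \cite{cn}. These algorithms discard almost everything about each observed set. One might therefore expect a large gain from storing the sets and examining them thoroughly.

Earlier lower bounds do not exclude such a gain. When the rate $1/\sqrt T$ is called optimal, as in \cite{fercoq}, the reference is to bounds for an unknown or noisy \emph{objective} \cite{ny,agarwal}. Pang \cite{pang} proved lower bounds for a particular class of projection algorithms, and Woodworth and Srebro \cite{ws} bounded the number of calls to proximity operators. Bounds on oracle calls say nothing about a method that knows each observed set completely. The scenario approach is such a method: it minimizes over the intersection of the observed sets. Under \eqref{LR}, every infeasible point is excluded with probability at least $1/c$. Hence, under the usual uniqueness assumptions, the theorem of Campi and Garatti \cite{cg} gives the \emph{exact} solution with high probability after $O(cd)$ observations.

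The same exclusion property obstructs the usual statistical arguments. Two instances with different feasible sets can be distinguished after $O(c)$ observations, however close the sets are. Moreover, we show that an inscribed ball of fixed radius gives a geometric rate for the optimal value, so epigraphs of Lipschitz functions cannot supply hard instances.

The main contribution of this paper is a lower bound that holds nevertheless, for every estimator. Theorem \ref{thm:main} realizes a threshold secret sharing scheme by linearly regular polyhedra. The secret is the optimal value of a known linear function, the shares are the constraints, and the regularity constant does not grow with the threshold $N$. The two possible values differ by $1/\sqrt{8N}$, which is the largest possible order. It follows that order $c/\varepsilon^2$ observations are necessary when the dimension is unrestricted, even to estimate the optimal value (Theorem \ref{thm:minimax}). In particular, the bound covers algorithms that reuse stored constraints arbitrarily often in exact arithmetic. To our knowledge, this is the first polynomial lower bound under \eqref{LR} with a known objective and no restriction on access to the observed sets.

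The second contribution is to place this bound against upper bounds. We verify, by standard arguments, that the algorithms of \cite{iiduka} with a tuned step size and averaging match it on every fixed network (Theorem \ref{thm:upper}). We also prove the geometric rate mentioned above (Proposition \ref{prop:ball}).

The construction borrows several ideas. Its combinatorial basis is the secret sharing scheme of Ito, Saito, and Nishizeki \cite{isn}. Regularity is checked by decomposing normal vectors, in the spirit of \cite{bbl}. The reduced families of Section \ref{sec:3} are modeled on the closure operations of monotone circuit complexity \cite{razborov,rossman}.

Section \ref{sec:2} fixes the notation and the observation model. Section \ref{sec:3} proves the lower bounds, and Section \ref{sec:4} proves the upper bounds. Section \ref{sec:5} states what remains open.

\section{Preliminaries}\label{sec:2}

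\subsection{Definitions and propositions}

For a nonempty closed convex set $C\subset\R^d$, let $P_C$ be the metric projection, $\dd(\cdot,C)$ the distance, and $h_C(r):=\sup_{x\in C}\ip rx$ the support function. Write $t_+:=\max\{t,0\}$ and $[n]:=\{1,\ldots,n\}$.

\begin{prop}\label{prop:dual}
Let $X\subset X^j$ $(j\in[n])$ be nonempty closed convex sets. Suppose that, for every $r$ with $h_X(r)<\infty$, there are $r_1,\ldots,r_n$ such that
\begin{equation}\label{split}
\frac1n\sum_j r_j=r,\qquad
\frac1n\sum_j h_{X^j}(r_j)\leq h_X(r),\qquad
\frac1n\sum_j\|r_j\|^2\leq c\|r\|^2.
\end{equation}
Then \eqref{LR} holds for $\Omega$ uniform on $[n]$, and $X=\bigcap_jX^j$.
\end{prop}

\begin{proof}
For $x\notin X$, let $r$ be the unit vector in the direction $x-P_X(x)$. Then
\[
\dd(x,X)=\ip rx-h_X(r)\leq\frac1n\sum_j\big(\ip{r_j}x-h_{X^j}(r_j)\big)
\leq\frac1n\sum_j\|r_j\|\,\dd(x,X^j).
\]
The Cauchy--Schwarz inequality gives \eqref{LR}, which implies $\bigcap_jX^j\subset X$.
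\end{proof}

A family $\mathcal E$ of subsets of $[n]$ is \emph{increasing} if it is closed under taking supersets. Let $\mu_p$ be the law of a random subset containing each element independently with probability $p$. Put $\chi_j(A):=1$ if $j\in A$ and $\chi_j(A):=0$ otherwise. The following facts are classical; see \cite[Chapter 2]{grimmett}.

\begin{prop}\label{prop:mono}
Let $\mathcal E$ be increasing. Then
\begin{enumerate}
\item[{\em(i)}] $\E_{\mu_p}[(\chi_j-p)1_{\mathcal E}]\geq0$ for every $j$;
\item[{\em(ii)}] $\mu_p(\mathcal E)\leq\mu_{1/2}(\mathcal E)^3$ if $p\leq1/8$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), condition on all coordinates other than $j$. For (ii), note that $\mu_p(\mathcal E)\leq\mu_{1/8}(\mathcal E)$. The intersection of three independent sets of law $\mu_{1/2}$ has law $\mu_{1/8}$, and if it belongs to $\mathcal E$, then all three sets do.
\end{proof}

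\subsection{Main problem and assumptions}

Let $V:=\{1,\ldots,m\}$ be the set of users. User $i$ has a convex function $f_i\colon\R^d\to\R$ and a finite family of closed convex sets $X_i^j$ $(j\in I_i)$.

\begin{prob}\label{prob:1}
Minimize $f:=\frac1m\sum_{i\in V}f_i$ over $X:=\bigcap_{i\in V}\bigcap_{j\in I_i}X_i^j$.
\end{prob}

The optimal value is denoted by $f^\star$.

\begin{assum}\label{as:1}
Each $f_i$ is $M$-Lipschitz on $\R^d$, and Problem \ref{prob:1} has a solution $x^\star$ with $\|x^\star\|\leq R$, where $M,R>0$.
\end{assum}

\begin{assum}\label{as:2}
At time $k$, user $i$ observes $X_i^{\Omega_i(k)}$. The indices are independent, and their law does not depend on $k$. The set $X$ is nonempty, and there is $c\geq1$ such that every $X_i^{\Omega_i(k)}$ satisfies \eqref{LR}.
\end{assum}

When $m=1$, we omit the subscript $i$. An \emph{observation} consists of the index and a complete description of the corresponding set. An \emph{estimator} is an arbitrary, possibly randomized, function of the observations. It may depend on $d$, $c$, $f$, the law of the indices, and the list of candidate instances used in our proofs. Its computation and memory are unrestricted.

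\section{Secret sharing with linearly regular polyhedra}\label{sec:3}

We write $x_0$ for the first coordinate of $x\in\R^d$. The following is the main theorem.

\begin{thm}\label{thm:main}
Let $N\geq1$ be an integer and $\gamma:=1/\sqrt{8N}$. There are integers $d$ and $n$, disjoint nonempty finite sets $\Sigma_0$ and $\Sigma_1$ of equal size, and polyhedra $X_\sigma^j\subset\R^d$ $(\sigma\in\Sigma_0\cup\Sigma_1,\ j\in[n])$ whose intersections $X_\sigma:=\bigcap_jX_\sigma^j$ have the following properties.
\begin{enumerate}
\item[{\em(i)}] For every $\sigma$ and every $x\in\R^d$,
\[
\dd(x,X_\sigma)^2\leq\frac{22}{n}\sum_{j=1}^n\dd(x,X_\sigma^j)^2.
\]
\item[{\em(ii)}] The maximum of $x_0$ over $X_\sigma$ is $0$ for $\sigma\in\Sigma_0$ and $\gamma$ for $\sigma\in\Sigma_1$. It is attained at a point of norm at most $2$.
\item[{\em(iii)}] Consider any randomized procedure that reads at most $N$ of the polyhedra $X_\sigma^j$, choosing the indices adaptively. Its output has the same law for $\sigma$ uniform on $\Sigma_0$ as for $\sigma$ uniform on $\Sigma_1$.
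\end{enumerate}
One can take $d\leq\exp\exp\exp(O(N^2))$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Parameters.}
Put $p:=\gamma^2=1/(8N)$, so that $p\leq1/8$ and $(1-p)^N\geq7/8$. Define
\begin{equation}\label{param}
\Lambda:=3^{N+1},\quad
\delta:=\frac{1}{4\Lambda^2\,8^N},\quad
\ell:=\frac{16\Lambda^2}{\delta^2},\quad
K:=2^{\ell+(1+\ell N/\delta)^N},\quad
\xi:=\frac{\gamma\delta}{12}.
\end{equation}
These numbers depend only on $N$, and $\Lambda\geq3/\gamma$. Let $n$ be the least even integer with $n\geq2(K+1)/\xi^2$. In particular, $n\geq4N$. We use three probability measures on subsets of $[n]$: $\mu:=\mu_p$, $\nu:=\mu_{1/2}$, and the uniform measure $\beta$ on subsets of size $n/2$.

\paragraph{Keys and shares.}
A \emph{key} $\sigma$ assigns a bit $\sigma(S)$ to each $N$-element set $S\subset[n]$. Let $\parity(\sigma)\in\{0,1\}$ be the sum of these bits modulo $2$, and let $\Sigma_b$ be the set of keys of parity $b$.

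For $A\subset[n]$, let $\sigma_A$ be the restriction of $\sigma$ to the sets $S$ disjoint from $A$. The $j$th share is $\sigma_{\{j\}}$, and we write $\tau\sim_j\sigma$ if $\tau_{\{j\}}=\sigma_{\{j\}}$. Define
\[
\A(\sigma,\tau):=\{A\colon\sigma_A=\tau_A\}
=\{A\colon A\text{ meets every }S\text{ with }\sigma(S)\neq\tau(S)\}.
\]
If $\tau\sim_j\sigma$ and $\tau\neq\sigma$, then, for some $N$-element set $S$,
\begin{equation}\label{sandwich}
\{A\colon j\in A\}\subset\A(\sigma,\tau)\subset\{A\colon A\cap S\neq\emptyset\}.
\end{equation}

A \emph{clause family} is a family of the form
\[
\U=\{A\subset[n]\colon A\cap C\neq\emptyset\text{ for all }C\in\mathcal C\},
\]
where each \emph{clause} $C\in\mathcal C$ is a subset of $[n]$ with at most $N$ elements. The empty family and the family of all subsets are included. Clause families are increasing and closed under intersection, and $\A(\sigma,\tau)$ is a clause family.

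\paragraph{Vectors.}
Let $H$ be a Euclidean space with an orthonormal basis vector $e_{A,\zeta}$ for each $A\subset[n]$ and each possible value $\zeta$ of $\sigma_A$. For a real function $\varphi$ on subsets of $[n]$, define
\[
[\varphi]_\sigma:=\sum_A\sqrt{\mu(A)}\,\varphi(A)\,e_{A,\sigma_A}.
\]
Then
\begin{equation}\label{inner}
\ip{[\varphi]_\sigma}{[\psi]_\tau}=\E_\mu\big[\varphi\,\psi\,1_{\A(\sigma,\tau)}\big].
\end{equation}
We abbreviate $[1_\U]_\sigma$ to $[\U]_\sigma$. Let $H'$ be a second copy of the span of the vectors $e_{A,\zeta}$ with $|A|=n/2$. Define the unit vectors
\[
u_\sigma:=[1]_\sigma\in H,\qquad
z_\sigma:=\sum_{|A|=n/2}\sqrt{\beta(A)}\,e_{A,\sigma_A}\in H'.
\]

\paragraph{Polyhedra.}
Let $Y\subset\R\times H$ be the convex cone generated by $(-1,0)$ and the vectors
\[
\big(-\gamma\nu(\U),\,[\U]_\tau\big)\qquad(\U\text{ a clause family},\ \tau\text{ a key}).
\]
In $\R^d:=\R\times H\times H'$, set
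\begin{equation}\label{sets}
X_\sigma:=\big(Y+\{t(\gamma,u_\sigma)\colon0\leq t\leq\parity(\sigma)\}\big)\times\{z_\sigma\},
\qquad
X_\sigma^j:=\mathrm{conv}\bigcup_{\tau\sim_j\sigma}X_\tau.
\end{equation}
Each set is the sum of $Y\times\{0\}$ and a polytope, and hence is a polyhedron. The identity $X_\sigma=\bigcap_jX_\sigma^j$ will follow from Proposition \ref{prop:dual}.

The value $h_{X_\tau}(s,\rho,\eta)$ is finite exactly when
\begin{equation}\label{polar}
s\geq0\quad\text{and}\quad\ip\rho{[\U]_{\tau'}}\leq\gamma s\,\nu(\U)
\quad\text{for all clause families }\U\text{ and keys }\tau'.
\end{equation}
In that case,
\begin{equation}\label{support}
h_{X_\tau}(s,\rho,\eta)=\parity(\tau)\big(\gamma s+\ip\rho{u_\tau}\big)_++\ip\eta{z_\tau}.
\end{equation}
Also, $h_{X_\sigma^j}=\max_{\tau\sim_j\sigma}h_{X_\tau}$. With the normalization $\gamma s=1$, condition \eqref{polar} says that $\rho$ belongs to
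\[
\PP:=\{\rho\in H\colon\ip\rho{[\U]_\tau}\leq\nu(\U)\text{ for all clause families }\U\text{ and keys }\tau\}.
\]

To prove regularity, we must write each inequality valid for $X_\sigma$ as an average of inequalities, the $j$th of which is valid for all keys $\tau\sim_j\sigma$. When $\rho$ is large, we can afford an expensive correction in $H'$. Otherwise, we need a cheap correction in $H$ that stays inside $\PP$. The next two lemmas make this possible. They show that, at a point of $\PP$ of moderate norm, the number of relevant inequalities that are almost active is bounded independently of $n$.

For a clause family $\U$ and $C\subset[n]$, put
\[
\U^C:=\{A\in\U\colon A\cap C=\emptyset\}.
\]
If $|C|\leq N$, then $\U\setminus\U^C$ is a clause family, obtained by adding the clause $C$. Call $\U$ \emph{reduced} if, for every $C$ with $|C|\leq N$, either $\U^C=\emptyset$ or $\nu(\U^C)\geq\delta$.

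\begin{lem}\label{lem:1}
Suppose that $\|\rho\|\leq2\Lambda$ and that $\ip\rho{[\U]_\tau}\leq\nu(\U)$ for all reduced $\U$ and all $\tau$. Then $\rho\in\PP$.
\end{lem}

\begin{proof}
We use induction on the cardinality of $\U$. If $\U$ is not reduced, choose $C$ with $|C|\leq N$ and $0<\nu(\U^C)<\delta$. The family $\mathcal E:=\{A\colon A\setminus C\in\U\}$ is increasing, contains $\U^C$, and satisfies $\nu(\mathcal E)=2^{|C|}\nu(\U^C)$. Proposition \ref{prop:mono}(ii) gives
\[
\big\|[\U^C]_\tau\big\|^2=\mu(\U^C)\leq\nu(\mathcal E)^3
\leq8^N\delta\,\nu(\U^C)^2=\frac{\nu(\U^C)^2}{4\Lambda^2}.
\]
Hence $\ip\rho{[\U^C]_\tau}\leq\nu(\U^C)$. Adding the inequality for the smaller clause family $\U\setminus\U^C$ gives the inequality for $\U$.
\end{proof}

\begin{lem}\label{lem:2}
Let $\rho\in\PP$ with $\|\rho\|\leq\Lambda$. The set of vectors
\[
\mathcal W:=\big\{[\U]_\tau\colon\U\text{ is reduced},\ \tau\text{ is a key},\ \ip\rho{[\U]_\tau}>\nu(\U)-\delta/2\big\}
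\]
has at most $K$ elements.
\end{lem}

\begin{proof}
Bessel's inequality gives the following fact, which we use twice.
\begin{quote}
$(*)$ There are at most $\ell$ mutually orthogonal vectors $y$ with $\|y\|\leq1$ and $\ip\rho y\geq\delta/4$.
\end{quote}

\emph{Step 1: passing to a common key.}
A vector $w=[\U]_\tau$ determines $\U$, because $\mu$ has full support. Say that $w$ \emph{reads} the $N$-element set $S$ if $\U^S\neq\emptyset$. In this case $w$ also determines $\tau(S)$, which we call the bit it reads. If $w\in\mathcal W$ reads $S$, then $w^S:=[\U^S]_\tau$ satisfies
\[
\ip\rho{w^S}=\ip\rho w-\ip\rho{[\U\setminus\U^S]_\tau}>\nu(\U^S)-\delta/2\geq\delta/2.
\]
The vector $w^S$ is supported on coordinates $(A,\zeta)$ with $A\cap S=\emptyset$ and $\zeta(S)=\tau(S)$. Its support is therefore disjoint from that of every $w'\in\mathcal W$ that either does not read $S$ or reads the other bit.

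Start with $\mathcal W$ and repeat the following operation as long as two remaining vectors read different bits at some $S$. Choose a bit that is read at $S$ by at most half of the remaining vectors. Record $w^S$ for one vector $w$ reading that bit, and delete all vectors reading that bit at $S$.

Each recorded vector has support disjoint from those of the survivors, and hence from those of all vectors recorded later. By $(*)$, there are at most $\ell$ operations. The final set $\mathcal W'$ thus satisfies $|\mathcal W'|\geq2^{-\ell}|\mathcal W|$. Its members never read conflicting bits, so some key $\tau$ agrees with every bit they read. Each member of $\mathcal W'$ has the form $[\U]_\tau$ for this one key.

\emph{Step 2: counting families for a common key.}
Let $[\U]_\tau\in\mathcal W'$ and $i\in[n]$. Both
\[
\U_0:=\{A\colon A\setminus\{i\}\in\U\}\quad\text{and}\quad
\U_1:=\{A\colon A\cup\{i\}\in\U\}
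\]
are clause families. Put $\mathcal D_i:=\U_1\setminus\U_0$, and call $i$ \emph{relevant} for $\U$ if $\mathcal D_i\neq\emptyset$. Membership in $\U$ depends only on relevant coordinates, and membership in $\mathcal D_i$ does not depend on coordinate $i$.

Let $i$ be relevant. Choose $A\notin\U$ with $A\cup\{i\}\in\U$ and a clause $C$ of $\U$ disjoint from $A$. Then $i\in C$, and $\U^{C\setminus\{i\}}$ contains $A\cup\{i\}$. Since $\U$ is reduced, $\nu(\U^{C\setminus\{i\}})\geq\delta$. Every member of this family contains $i$ and belongs to $\mathcal D_i$. Therefore,
\begin{equation}\label{influence}
\nu(\mathcal D_i)\geq2\delta.
\end{equation}
On the other hand, a set $A\notin\U$ misses some clause, so $A\cup\{i\}\in\U$ for at most $N$ indices $i$. This gives the familiar bound $\sum_i\nu(\mathcal D_i)/2\leq N$ (cf.\ \cite{boppana}). Thus $\U$ has at most $N/\delta$ relevant coordinates.

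For a relevant $i$, define
\[
\varphi_{\U,i}:=(\chi_i-p)1_{\mathcal D_i}=1_\U-(1-p)1_{\U_0}-p1_{\U_1}.
\]
Then $\|[\varphi_{\U,i}]_\tau\|\leq1$. From $[\U]_\tau\in\mathcal W$, $\rho\in\PP$, and \eqref{influence},
\[
\ip\rho{[\varphi_{\U,i}]_\tau}>\E_\nu[\varphi_{\U,i}]-\frac\delta2
=\Big(\frac12-p\Big)\nu(\mathcal D_i)-\frac\delta2\geq\frac\delta4.
\]

Select members $[\U]_\tau$ of $\mathcal W'$ successively, each with a relevant coordinate $i$ that is irrelevant for all earlier selections, until no further choice is possible. The earlier functions $\varphi$ do not depend on the new coordinate $i$, whereas $\varphi_{\U,i}$ has $\mu$-mean zero in that coordinate. By \eqref{inner}, the selected vectors $[\varphi_{\U,i}]_\tau$ are orthogonal. By $(*)$, there are at most $\ell$ selections.

Hence all families represented in $\mathcal W'$ depend only on one set $Z$ of at most $\ell N/\delta$ coordinates. Each can be described by clauses contained in $Z$, by replacing every clause $C$ with $C\cap Z$. There are at most $(1+|Z|)^N$ such clauses. Thus $|\mathcal W'|\leq2^{(1+\ell N/\delta)^N}$ and $|\mathcal W|\leq K$.
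\end{proof}

We can now construct the cheap correction.

\begin{lem}\label{lem:3}
Let $\sigma$ be a key, and let $\rho\in\PP$ with $\|\rho\|\leq\Lambda$. There are $G\subset[n]$ with $|G|\geq n/2$ and vectors $\rho_j\in\PP$ $(j\in G)$ with average $\rho$ such that, for all $j\in G$,
\[
\|\rho_j-\rho\|\leq\frac3\gamma,\qquad
\ip{\rho_j}{u_\sigma}=\ip\rho{u_\sigma},\qquad
\ip{\rho_j}{u_\tau}\leq-1\quad(\tau\sim_j\sigma,\ \tau\neq\sigma).
\]
\end{lem}

\begin{proof}
Put $a_j:=\gamma^{-1}[\chi_j-p]_\sigma$. These vectors are orthogonal and have squared norm $1-p$. Since $\U\cap\A(\sigma,\tau)$ is increasing, \eqref{inner} and Proposition \ref{prop:mono}(i) give
\begin{equation}\label{positive}
\ip{a_j}{[\U]_\tau}\geq0\quad\text{for all clause families }\U\text{ and keys }\tau.
\end{equation}
If $\tau\sim_j\sigma$ and $\tau\neq\sigma$, then \eqref{sandwich} gives
\begin{equation}\label{gap}
\ip{a_j}{u_\tau}=\gamma\big(1-\mu(\A(\sigma,\tau))\big)\geq\gamma(1-p)^N\geq\frac{7\gamma}8.
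\end{equation}

Let $F$ be the span of $u_\sigma$ and the set $\mathcal W$ of Lemma \ref{lem:2}. Then $\sum_j\|P_F(a_j)\|^2\leq\dim F\leq K+1$. By the choice of $n$, the set
\[
G:=\{j\colon\|P_F(a_j)\|\leq\xi\}
\]
has at least $n/2\geq\xi^{-2}$ elements. The average $\bar a$ of the vectors $a_j$ $(j\in G)$ therefore has norm at most $\xi$. For $j\in G$, define
\[
b_j:=P_{F^\perp}(a_j-\bar a),\qquad\rho_j:=\rho-\frac3\gamma b_j.
\]
The vectors $b_j$ have average zero and are orthogonal to $u_\sigma$. They also satisfy
\[
\|b_j\|^2\leq\|a_j-\bar a\|^2=(1-p)\big(1-|G|^{-1}\big)\leq1,
\qquad\|b_j-a_j\|\leq2\xi.
\]
Since $6\xi/\gamma=\delta/2$, every $w$ with $\|w\|\leq1$ satisfies
\begin{equation}\label{perturb}
\ip{\rho_j}w\leq\ip\rho w-\frac3\gamma\ip{a_j}w+\frac\delta2.
\end{equation}

Let $w=[\U]_\tau$ with $\U$ reduced. If $w\in\mathcal W$, then $\ip{\rho_j}w=\ip\rho w\leq\nu(\U)$. If $w\notin\mathcal W$, then $\ip\rho w\leq\nu(\U)-\delta/2$, and \eqref{positive} and \eqref{perturb} again give $\ip{\rho_j}w\leq\nu(\U)$. As $\|\rho_j\|\leq\Lambda+3/\gamma\leq2\Lambda$, Lemma \ref{lem:1} shows that $\rho_j\in\PP$.

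Finally, $\ip\rho{u_\tau}\leq1$ for every key $\tau$. For $\tau\sim_j\sigma$ with $\tau\neq\sigma$, inequalities \eqref{gap} and \eqref{perturb} yield $\ip{\rho_j}{u_\tau}\leq1-21/8+\delta/2\leq-1$.
\end{proof}

\begin{lem}\label{lem:4}
For every key $\sigma$, the sets \eqref{sets} satisfy the hypothesis of Proposition \ref{prop:dual} with $c=22$.
\end{lem}

\begin{proof}
Write $h:=h_{X_\sigma}$ and $h_j:=h_{X_\sigma^j}$. Let $\Pi_j$ be the orthogonal projection in $H'$ onto the coordinates $(A,\zeta)$ with $j\in A$. Since $|A|=n/2$, the average of the operators $2\Pi_j$ is the identity. Moreover, $\Pi_jz_\tau=\Pi_jz_\sigma$ whenever $\tau\sim_j\sigma$. We first treat three kinds of vectors $r$ with $h(r)<\infty$.

\emph{Case 1: $r=(0,0,\eta)$.}
Put $r_j:=(0,0,2\Pi_j\eta)$. Then $h_j(r_j)=\ip{2\Pi_j\eta}{z_\sigma}$, whose average is $h(r)$. Thus \eqref{split} holds with constant $2$.

\emph{Case 2: $r=(s,\rho,0)$ with $\|\rho\|\geq\Lambda\gamma s$.}
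The unit vectors $k_j:=2\Pi_jz_\sigma-z_\sigma$ have average zero and are orthogonal to $z_\sigma$. If $\tau\sim_j\sigma$ and $\tau\neq\sigma$, then \eqref{sandwich} and $n\geq4N$ give
\[
\ip{k_j}{z_\tau}=1-\beta(\A(\sigma,\tau))\geq\prod_{i=0}^{N-1}\frac{n/2-i}{n-i}\geq3^{-N}.
\]
Put $r_j:=(s,\rho,-2\cdot3^N\gamma s\,k_j)$. By \eqref{polar}, the first term in \eqref{support} is at most $2\gamma s$. Hence $h_{X_\tau}(r_j)\leq0$ for these keys $\tau$, while $h_{X_\sigma}(r_j)=h(r)\geq0$. It follows that $h_j(r_j)=h(r)$. Since $2\cdot3^N\gamma s\leq\|\rho\|$, \eqref{split} holds with constant $2$.

\emph{Case 3: $r=(s,\rho,0)$ with $\|\rho\|<\Lambda\gamma s$.}
By positive homogeneity, we may assume that $s=1/\gamma$. Then $\rho\in\PP$ and $\|\rho\|<\Lambda$. With $G$ and $\rho_j$ from Lemma \ref{lem:3}, put
\[
r_j:=\frac n{|G|}\Big(\frac1\gamma,\rho_j,0\Big)\quad(j\in G),\qquad r_j:=0\quad(j\notin G).
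\]
These vectors have average $r$. For $j\in G$, formula \eqref{support} gives $h_{X_\sigma}(r_j)=(n/|G|)h(r)\geq0$, and $h_{X_\tau}(r_j)=0$ for every other key $\tau\sim_j\sigma$. Thus the average of $h_j(r_j)$ over $[n]$ is $h(r)$. Since the vectors $\rho_j-\rho$ have average zero,
\[
\frac1n\sum_j\|r_j\|^2\leq\frac n{|G|}\Big(\|r\|^2+\frac9{\gamma^2}\Big)\leq20\|r\|^2.
\]

A general $r$ with $h(r)<\infty$ is the sum of $r'=(s,\rho,0)$ and $r''=(0,0,\eta)$, and $h(r)=h(r')+h(r'')$. Add the two decompositions. Subadditivity of $h_j$ gives the second condition in \eqref{split}, and Minkowski's inequality gives
\[
\Big(\frac1n\sum_j\|r_j\|^2\Big)^{1/2}\leq\sqrt{20}\,\|r'\|+\sqrt2\,\|r''\|\leq\sqrt{22}\,\|r\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:4} and Proposition \ref{prop:dual} give $X_\sigma=\bigcap_jX_\sigma^j$ and (i). The first coordinate is nonpositive on $Y$. Hence $x_0$ is maximized over $X_\sigma$ at
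\begin{equation}\label{xsigma}
x_\sigma:=\big(\parity(\sigma)\gamma,\ \parity(\sigma)u_\sigma,\ z_\sigma\big),
\end{equation}
which proves (ii).

For (iii), fix the internal randomness of the procedure and an order on the $N$-element subsets of $[n]$. Given $\sigma$, let $S$ be the first such set containing all the indices read, and let $\sigma'$ be obtained by flipping the bit $\sigma(S)$. For each $j\in S$, we have $\sigma'\sim_j\sigma$, and so $X_{\sigma'}^j=X_\sigma^j$. The procedure therefore has the same run on $\sigma'$ as on $\sigma$, and this run determines the same set $S$. Thus $\sigma\mapsto\sigma'$ is an involution that exchanges $\Sigma_0$ and $\Sigma_1$ and preserves the output.

Finally, $d\leq1+2^{1+n+\binom nN}$, and \eqref{param} gives $n\leq\exp\exp(O(N^2))$.
\end{proof}

Unboundedness of the sets is not essential. Let $B$ be the ball of radius $2$ about the origin. Moving $P_{X_\sigma}(x)$ toward the unit vector $(0,0,z_\sigma)\in X_\sigma$ shows that $\dd(x,X_\sigma\cap B)\leq4\,\dd(x,X_\sigma)+3\,\dd(x,B)$. The compact sets $X_\sigma^j\cap B$ therefore satisfy (i)--(iii) with $(4\sqrt{22}+3)^2$ in place of $22$.

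\subsection{Convergence rate analysis for arbitrary estimators}

\begin{thm}\label{thm:minimax}
Let $c\geq22$, let $T\geq1$ be an integer, and put $\theta:=\min\{1,\sqrt{c/T}\}$. There are a dimension $d$, a point $x^\circ\in\R^d$, and a finite collection of instances with $m=1$ and $f(x)=-x_0$ that satisfy Assumptions \ref{as:1} and \ref{as:2} with $M=1$, $R=2$, and constant $c$, and have the following property. For each estimator $\hat f$, $\hat x$, or $\hat y$ based on $T$ observations, some instance satisfies the corresponding inequality below with probability at least $2/5$:
\begin{align}
|\hat f-f^\star|&\geq\theta/60,\label{lb1}\\
\max\{f(\hat x)-f^\star,\ \dd(\hat x,X)\}&\geq\theta/60,\label{lb2}\\
\|\hat y-P_X(x^\circ)\|&\geq(\theta/180)\,\dd(x^\circ,X)>0.\label{lb3}
\end{align}
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} with $N:=\lceil110T/c\rceil$. Then $N\leq111/\theta^2$, so $\gamma\geq\theta/30$. Add the set $X_\sigma^0:=\R^d$. Let $\Omega$ be uniform on $[n]$ with probability $22/c$ and equal to $0$ otherwise. Then \eqref{LR} holds with constant $c$.

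Draw the key uniformly at random, independently of the indices. By Markov's inequality, with probability at least $4/5$, at most $N$ of the $T$ indices are nonzero. Conditionally on any such indices, Theorem \ref{thm:main}(iii) shows that every guess of $\parity(\sigma)$ is wrong with probability $1/2$. Hence every rule for guessing the parity fails with probability at least $2/5$ for some key.

Given $\hat f$, guess parity $1$ exactly when $\hat f<-\gamma/2$. A wrong guess implies $|\hat f-f^\star|\geq\gamma/2$, which proves \eqref{lb1}. Since $f^\star-f(\hat x)\leq\dd(\hat x,X)$, the choice $\hat f:=f(\hat x)$ gives \eqref{lb2}.

For \eqref{lb3}, let $x^\circ:=(2/\gamma,0,0)\notin X_\sigma$. We claim that $P_{X_\sigma}(x^\circ)$ is the point $x_\sigma$ in \eqref{xsigma}. For parity $0$, this holds because the first coordinate is nonpositive on $Y$. For parity $1$, the first two components of $x^\circ-x_\sigma$ are $(2/\gamma-\gamma,-u_\sigma)$. They satisfy \eqref{polar} by \eqref{inner}, and their inner product with $(\gamma,u_\sigma)$ is $1-\gamma^2>0$. By \eqref{support}, $x^\circ-x_\sigma$ is normal to $X_\sigma$ at $x_\sigma$, which proves the claim.

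The $H$-component of the projection thus has norm $\parity(\sigma)$. Guess parity $1$ exactly when the $H$-component of $\hat y$ has norm greater than $1/2$. A wrong guess implies an error of at least $1/2$. Since $\dd(x^\circ,X_\sigma)\leq(4/\gamma^2+1)^{1/2}\leq3/\gamma$, this proves \eqref{lb3}.
\end{proof}

Inequality \eqref{lb3} is a lower bound for the smooth, strongly convex objective $\frac12\|x-x^\circ\|^2$. The theorem also applies to $m$ users running for $T$ rounds: give every user the same objective and a copy of the same constraint family, and replace $T$ by $mT$. This allows the users to exchange everything they observe.

\section{Distributed random projected proximal and subgradient algorithms}\label{sec:4}

We now check that the algorithms of \cite{iiduka} attain the lower bound. The argument follows the usual analysis of random projection methods \cite{nedic2011,lee,wb}; it is included to make the dependence on $c$ explicit.

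Let $W(k)=(w_{ij}(k))$ be doubly stochastic matrices, and suppose that
\begin{equation}\label{mixing}
L:=1+\sum_{t\geq1}\sup_{k\geq0}\Big\|W(k+t-1)\cdots W(k)-\frac1m\mathbf 1\mathbf 1^\top\Big\|_2<\infty.
\end{equation}
This holds under the connectivity and weight assumptions of \cite{lee,iiduka}, because the products then converge geometrically, uniformly in $k$ \cite{no}. For one user, $L=1$.

\begin{algo}\label{algo:1}
Fix $T\geq1$ and $\alpha>0$.
\begin{enumerate}
\item[Step 0.] Set $x_i(0):=0$ for all $i\in V$.
\item[Step 1.] For $k=0,\ldots,T-1$, user $i$ forms $v_i(k):=\sum_jw_{ij}(k)x_j(k)$. It computes either $y_i(k):=\mathrm{prox}_{\alpha f_i}(v_i(k))$ or $y_i(k):=v_i(k)-\alpha g_i(k)$ with $g_i(k)\in\partial f_i(v_i(k))$. It then observes $\Omega_i(k)$ and sets
\[
x_i(k+1):=P_{X_i^{\Omega_i(k)}}(y_i(k)).
\]
\item[Step 2.] The output is $\hat x:=\frac1{mT}\sum_{i,k}y_i(k)$.
\end{enumerate}
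\end{algo}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:1} and \ref{as:2} and condition \eqref{mixing}, Algorithm \ref{algo:1} with $\alpha:=R/((\sqrt c+L)M\sqrt T)$ satisfies
\[
\E[\dd(\hat x,X)]\leq3R\sqrt{\frac cT},\qquad
\E|f(\hat x)-f^\star|\leq\frac{8(\sqrt c+L)MR}{\sqrt T}.
\]
\end{thm}

Take $m=M=1$, $R=2$, $c\geq22$, and $0<\varepsilon<1/60$. Theorems \ref{thm:minimax} and \ref{thm:upper} and Markov's inequality show that, uniformly over all dimensions, $\Theta(c/\varepsilon^2)$ observations are necessary and sufficient for accuracy $\varepsilon$ with probability $2/3$. This holds both for the optimal value and for an approximately feasible, approximately optimal point. On a fixed network, the number of rounds used by Algorithm \ref{algo:1} is optimal up to a factor depending only on $m$ and $L$.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $s_i(k):=y_i(k)-v_i(k)$ and $e_i(k):=x_i(k+1)-y_i(k)$. For either update, $\|s_i(k)\|\leq\alpha M$. The subgradient inequality and firm nonexpansivity of the projection give
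\begin{equation}\label{descent}
\|x_i(k+1)-x^\star\|^2\leq\|v_i(k)-x^\star\|^2-2\alpha\big(f_i(y_i(k))-f_i(x^\star)\big)+3\alpha^2M^2-\|e_i(k)\|^2.
\end{equation}
For an array $q=(q_i(k))$, write $|q|^2:=\frac1{mT}\sum_{i,k}\E\|q_i(k)\|^2$, and put $D:=|e|$. Convexity of the distance and \eqref{LR} imply
\begin{equation}\label{feas}
\E[\dd(\hat x,X)]\leq\sqrt c\,D.
\end{equation}

Stacking the users' vectors, we have
\[
y(k)=s(k)+\sum_{l<k}W(k)\cdots W(l+1)\big(s(l)+e(l)\big).
\]
Let $\bar y(k)$ be the average of $y_i(k)$ over $i$. Condition \eqref{mixing} and Young's convolution inequality give $|y-\bar y|\leq L(\alpha M+D)$.

Put $\Delta:=\E[f(\hat x)]-f^\star$. Average \eqref{descent} over $i$ and $k$, using $\sum_i\|v_i(k)-x^\star\|^2\leq\sum_i\|x_i(k)-x^\star\|^2$, the Lipschitz continuity of $f_i$, and the convexity of $f$. This yields
\[
2\alpha\Delta+D^2\leq\frac{R^2}T+(3+2L)\alpha^2M^2+2\alpha MLD.
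\]
Let $a:=R/\sqrt T$ and $b:=\sqrt c+L\geq2$. Then $\alpha M=a/b$ and $(3+2L)/b^2\leq5/4$, so
\begin{equation}\label{master}
2\alpha\Delta+D^2\leq\frac94a^2+\frac{2L}baD.
\end{equation}
By \eqref{feas}, $\Delta\geq-M\sqrt c\,D$. Hence $D^2\leq\frac94a^2+2aD$, and $D\leq3a$. This proves the first bound.

Since $2aD-D^2\leq a^2$, inequality \eqref{master} also gives $\Delta\leq2bMa$. Therefore,
\[
\E|f(\hat x)-f^\star|\leq\Delta+2M\,\E[\dd(\hat x,X)]\leq8bMa.\qedhere
\]
\end{proof}

\subsection{Convergence rate analysis with stored constraints}

Let $m=1$, and let $X(k)$ be the intersection of the first $k$ observed sets, with $X(0):=\R^d$. The next proposition shows that \eqref{lb3} is sharp as well. Its proof uses a recursion of the kind that Pang \cite{pang} applied to Haugazeau's algorithm.

\begin{prop}\label{prop:best}
Under Assumption \ref{as:2}, for every $x^\circ\in\R^d$ and $T\geq1$,
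\[
\E\|P_{X(T)}(x^\circ)-P_X(x^\circ)\|^2\leq\min\{1,4c/T\}\,\dd(x^\circ,X)^2.
\]
\end{prop}

\begin{proof}
We may assume that $D:=\dd(x^\circ,X)>0$. Put $y_k:=P_{X(k)}(x^\circ)$ and $\Delta_k:=D^2-\|y_k-x^\circ\|^2\leq D^2$. The projection inequality and the triangle inequality give
\[
\|y_k-P_X(x^\circ)\|^2\leq\Delta_k\leq2D\,\dd(y_k,X),\qquad
\Delta_k-\Delta_{k+1}\geq\|y_{k+1}-y_k\|^2.
\]
Since $y_{k+1}$ lies in the newly observed set, \eqref{LR} yields $\E\Delta_{k+1}\leq\E\Delta_k-(\E\Delta_k)^2/(4cD^2)$. Taking reciprocals while the terms are positive gives $\E\Delta_T\leq4cD^2/T$.
\end{proof}

Finally, we show that the hard instances must be thin.

\begin{prop}\label{prop:ball}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold and that $X$ contains the ball of radius $r>0$ about the origin. Then $f_T:=\min\{f(y)\colon y\in X(T),\ \|y\|\leq R\}$ satisfies $f_T\leq f^\star$ and
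\[
\E[f^\star-f_T]\leq\frac{MR^2}r\Big(1-\frac1c\Big)^T.
\]
\end{prop}

\begin{proof}
For a set $C$, let $C^*:=\{w\colon h_C(w)\leq1\}$. The polar $X^*$ is compact and lies in the ball of radius $1/r$. We claim that every extreme point $w$ of $X^*$ satisfies
\begin{equation}\label{cover}
\Pr\{w\in(X^\Omega)^*\}\geq1/c.
\end{equation}
Since the family is finite, \eqref{cover} defines a closed set of vectors $w$, and this set contains $0$. Extreme points are limits of exposed points \cite[Theorem 18.6]{rock}, so it suffices to treat an exposed point $w\neq0$.

Choose $x$ such that $w$ is the unique maximizer of $\ip\cdot x$ over $X^*$, scaled so that $\ip wx=1$. Then $x$ is a boundary point of $X$. Choose $x'\notin X$ so close to $x$ that it lies in every $X^j$ having $x$ in its interior. By \eqref{LR} and $\dd(x',X^\Omega)\leq\dd(x',X)$, we have $x'\notin X^\Omega$ with probability at least $1/c$. On this event, $x$ is a boundary point of $X^\Omega$. A supporting hyperplane there gives $w'\in(X^\Omega)^*\subset X^*$ with $\ip{w'}x=1$, so $w'=w$. This proves the claim.

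Choose $g\in\partial f(x^\star)$ such that $-g$ is normal to $X$ at $x^\star$. If $g=0$, then $f_T=f^\star$. Otherwise, $a:=\ip{-g}{x^\star}\in(0,MR]$, and $-g/a\in X^*$ is a convex combination $\sum_l\lambda_lw_l$ of extreme points. For $y\in X(T)$ with $\|y\|\leq R$,
\[
f^\star-f(y)\leq a\sum_l\lambda_l\big(\ip{w_l}y-1\big).
\]
Each factor $\ip{w_l}y-1$ is at most $R/r$, and it is nonpositive if $w_l$ belongs to the polar of an observed set. Taking expectations and using \eqref{cover} completes the proof.
\end{proof}

\section{Conclusion and future work}\label{sec:5}

Linearly regular constraints can conceal an optimal value perfectly from anyone who reads $N$ of them, with a gap of order $1/\sqrt N$ and an absolute regularity constant. Consequently, for $c\geq22$ and unrestricted dimension, the sample complexity of convex optimization with random constraints is $\Theta(c/\varepsilon^2)$. In this worst case, one projection per observed set already achieves the best possible order.

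The dimension in our construction is enormous, and the lower bound says nothing about problems of moderate dimension. We do not know the least dimension in which Theorem \ref{thm:main} holds, or the exact minimax error as a joint function of $T$, $c$, and $d$. It would also be useful to know whether an inscribed radius of $e^{-O(N)}$, the largest order that Proposition \ref{prop:ball} permits, is compatible with Theorem \ref{thm:main}.

\end{document}
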